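# TRANSFORMING RUELLE-BOUNDED POINT PROCESSES INTO POISSON PROCESSES AT LOGARITHMIC COST

Claude

*Autonomous unpublished manuscript*

A point process is Ruelle-bounded if its correlation functions are at most those of a Poisson process, with intensity function $q$, say. We prove that such a process can be embedded in a Poisson birth process with rate $q$ so that its points are born before independent exponential deadlines, whose mean is a universal constant $C$. Hence, once each point has been deleted independently with probability $\varepsilon$, further points can be superposed to give exactly a Poisson process with intensity $Cq\log(1/\varepsilon)$. Ruelle's bound is necessary for such a transformation to exist, and the order $\log(1/\varepsilon)$ is best possible; the earlier method gives order $1/\varepsilon$. If in addition the Papangelou intensity is at most $Kq$, no deletion is needed, and the intensity $Kq$ used by Møller and Berthelsen can be replaced by $q(1+C\log K)$. For finite processes, the transformation can be chosen so that its output is Poisson if and only if the model is correct. On a finite ground set, the embedding strengthens both Talagrand's recently proved thinning conjecture and the fractional Kahn–Kalai theorem. The proofs establish existence and do not supply a fast simulation algorithm.

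*AMS subject classifications:* Primary 60G55, 60E15; secondary 62M30, 60C05.

*Keywords and phrases:* coupling, local stability, log-concavity, model checking, Ruelle bound, spread measure, stochastic domination.

## 1. Introduction

A random superposition adds points to an observed pattern, in a way that depends on the pattern and on a model, so that the union is Poisson when the model holds. It is a spatial substitute for the random time change of a point process on the line (Papangelou, 1972). Other substitutes delete points (Møller and Schoenberg, 2010) or, when a time axis is available, combine deletion and addition (Clements, Schoenberg and Veen, 2012).

Møller and Berthelsen (2012) constructed a random superposition for every finite locally stable process, using the birth-death coupling of Preston (1977). The resulting Poisson intensity is the upper bound $\beta$ on the Papangelou intensity. Their work leaves two questions. First, which processes can be transformed at all? Many regular patterns are not locally stable. Second, how many points must be added? Their Remark 5 identifies this as the main limitation of the method: under strong interaction, $\beta$ is so large that the data make up a negligible part of the union.

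In this paper we show that both questions are governed by the bound of Ruelle (1970) on the correlation functions,
$$\rho_n(u_1,\ldots,u_n)\le q(u_1)\cdots q(u_n),\qquad n\ge1. \tag{1}$$
Section 2 contains background material. Section 3 proves the main result: under (1), the process can be placed inside a Poisson birth process with rate $q$ so that each of its points $u$ is born by time $C\xi_u$. Here the $\xi_u$ are independent standard exponential marks and $C$ is universal. No mixing, Markov or monotonicity property is assumed.

Section 4 answers the two questions. A process can be made Poisson by independent thinning followed by superposition if and only if it satisfies (1) for some $q$. With deletion probability $\varepsilon$, the intensity $Cq\log(1/\varepsilon)$ suffices. If the process is also locally stable with $\beta=Kq$, superposition alone works, with intensity $q(1+C\log K)$. Examples in Appendix A show that both bounds are optimal up to constant factors. Section 5 shows that for finite processes these transformations can be chosen to characterise the model.

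The closest earlier results concern random subsets of a finite set, where (1) is called *spread*. Frankston, Kahn, Narayanan and Park (2021) showed that a binomial random set of density of order $q\log\ell$ is likely to contain a member of any $q$-spread family of $\ell$-sets. Pham (2024), sharpening Park and Pham (2024), showed that density of order $q\log(1/\varepsilon)$ captures all but a fraction $\varepsilon$ of some member, as measured by one prescribed weight vector for each member. Neither statement gives stochastic domination. Domination after thinning was conjectured by Talagrand (2010, Conjecture 7.8) and proved by Fang and Wang (2026), building on Li (2026); see also Park and Talagrand (2026). That method costs an intensity $q(1-\varepsilon)/\varepsilon$, and we know of no earlier general bound of smaller order.

Our theorem gives full stochastic domination at logarithmic cost, simultaneously for all $\varepsilon$. The proof uses ideas from both lines of work. The step that joins them is Proposition 4, where a fixed point argument and log-concavity turn a bound on mean birth times into joint exponential tails, conditionally on the pattern.

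## 2. Preliminaries

### 2.1. Assumptions

Point processes on $\mathbb R^d$ are simple and locally finite, and are viewed as random sets. The functions $q,\beta,b$ are non-negative and locally integrable. A process on a window is covered by letting them vanish outside it. We write Poisson$(b)$ for the Poisson process with intensity function $b$, and $n(x)$ for the cardinality of $x$. Throughout,
$$C=5000.$$
We have not tried to optimise this value.

We call $X$ *$q$-bounded* if its factorial moment measures have densities $\rho_n$ satisfying (1). Examples are:

- determinantal processes with a Hermitian kernel, including the sine and Ginibre processes, with $q$ equal to the intensity (by Hadamard's inequality);
- independently perturbed lattices with absolutely continuous perturbations, again with $q$ equal to the intensity;
- the tempered Gibbs processes with superstable, lower regular interaction treated by Ruelle (1970).

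We call $X$ *locally stable with bound $\beta$* if, for all measurable $h\ge0$,
$$\mathrm E\sum_{u\in X}h(X\setminus\{u\},u)\le \mathrm E\int h(X,u)\beta(u)\,\mathrm du. \tag{2}$$
By the Georgii–Nguyen–Zessin formula, this holds when $X$ has a Papangelou intensity bounded by $\beta$. Iterating (2) gives (1) with $q=\beta$, but the best $q$ may be far smaller.

Let $X_\varepsilon$ be obtained by deleting each point of $X$ independently with probability $\varepsilon$. Write $X\preceq D$ if there is a coupling with $X\subseteq D$. When $D$ is Poisson, the conditional distribution of $D\setminus X$ given $X$ is a random superposition. We also use $\preceq$ for the coordinatewise order of random vectors. For a closed partial order on a Polish space, an ordered coupling exists if and only if the expectations of all bounded increasing measurable functions are ordered (Strassen, 1965; Kamae, Krengel and O'Brien, 1977).

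### 2.2. Finite ground sets

Let $V$ be finite and $q_v>0$ for $v\in V$. A random set $X\subseteq V$ is *$q$-spread* if
$$\mathrm P(I\subseteq X)\le\prod_{v\in I}q_v,\qquad I\subseteq V.$$

Let $V_n$ consist of the half-open dyadic cubes of side $2^{-n}$ in $[-n,n)^d$, called cells. Let $[x]_n$ be the set of cells that meet the pattern $x$. If $X$ is $q$-bounded, then $[X]_n$ is spread with $q_v=\int_vq$. Cells with $q_v=0$ are almost surely empty and can be ignored.

The following two propositions, and Proposition 3 below, are proved in Appendix A.

**Proposition 1.** *Let $\hat X$ be a point process on $\mathbb R^d$ with marks in $[0,\infty)$, and let $\Pi$ be a locally finite point process on $\mathbb R^d\times[0,\infty)$. Suppose that for each $n$ there is a coupling with the following property: if $(u,s)$ is the only point of $\hat X$ above a cell of $V_n$, then $\Pi$ has a point above that cell of height at most $s$.*

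*Then these couplings have a weak limit point. In every such limit, almost surely, for each $(u,s)\in\hat X$ there is $(u,t)\in\Pi$ with $t\le s$. In particular, taking all heights to be zero, $X\preceq D$ whenever $[X]_n\preceq[D]_n$ for all $n$.*

The next statement is the thinning theorem of Fang and Wang (2026), adapted to random retention probabilities. Its proof is the second moment argument of Park and Talagrand (2026).

**Proposition 2.** *Let $E$ be finite, let $\gamma_e>0$, and let $o_e\ge0$, $e\in E$, be random variables with*
$$\mathrm E\prod_{e\in I}o_e\le\prod_{e\in I}\gamma_e,\qquad I\subseteq E.$$
*Given $(o_e)$, let $R$ contain each $e$ independently with probability $o_e/(1+o_e)$. Let $B$ contain each $e$ independently with probability $\gamma_e/(1+\gamma_e)$. Then $R\preceq B$.*

## 3. Coupling with a Poisson birth process

### 3.1. The coupling

Let $\Pi$ be the Poisson process on $\mathbb R^d\times[0,\infty)$ with intensity measure $q(u)\,\mathrm du\,\mathrm dt$. A point $(u,t)\in\Pi$ represents a birth at $u$ at time $t$.

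**Theorem 1.** *Let $X$ be $q$-bounded. Given $X$, let $\xi_u$, $u\in X$, be independent exponential variables with mean one. This marked process can be coupled with $\Pi$ so that, almost surely,*
$$\text{for every }u\in X\text{ there is }t\le C\xi_u\text{ with }(u,t)\in\Pi. \tag{3}$$
*If $X$ is stationary and $q$ is constant, the coupling can be chosen jointly stationary.*

Theorem 1 will follow from its finite version. Until the proof of Theorem 1, $X$ denotes a $q$-spread subset of a finite set $V$, and $\tau=(\tau_v)_{v\in V}$ has independent exponential coordinates with rates $q_v$.

**Theorem 2.** *There is a coupling of $X$, $\tau$ and independent standard exponential variables $(\xi_v)_{v\in V}$ such that $\xi$ is independent of $X$ and $\tau_v\le C\xi_v$ for all $v\in X$.*

### 3.2. From mean birth times to exponential tails

Let $\mathcal X$ be the set of those $x\subseteq V$ for which $\nu_x=\mathrm P(X=x)$ is positive. A *weight system* $a$ assigns to each $x\in\mathcal X$ a vector $a_x=(a_{x,v})\in[0,\infty)^V$ vanishing outside $x$. Put $|a_x|=\sum_va_{x,v}$.

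**Proposition 3.** *For every weight system $a$ and all real numbers $\phi_x$,*
$$\mathrm E\min_{x\in\mathcal X}(\phi_x+a_x\cdot\tau)\le\sum_{x\in\mathcal X}\nu_x\bigl(\phi_x+384\,|a_x|\bigr).$$

This concerns only linear functions of the birth times. We now show that it controls all their joint tails.

**Proposition 4.** *Let $c=1/800$. There is a coupling of $X$ and $\tau$ such that, for all $x\in\mathcal X$ and $t\in[0,\infty)^x$,*
$$\mathrm P(\tau_v\ge t_v\text{ for all }v\in x\mid X=x)\le\exp\Bigl(-c\sum_{v\in x}t_v\Bigr). \tag{4}$$

*Proof.* We may assume that $\mathcal X$ has a non-empty member. Put $L=\log n(\mathcal X)$ and $A=1+L$. Let $\mathcal A$ be the compact simplex of weight systems with $\sum_x\nu_x|a_x|=A$.

*Step 1: a family of couplings.* For $a\in\mathcal A$ and $\phi\in\mathbb R^{\mathcal X}$ define, as in entropic optimal transport,
$$\psi(\tau)=-\log\sum_{x\in\mathcal X}\mathrm e^{-\phi_x-a_x\cdot\tau},\qquad \pi_x(\tau)=\mathrm e^{\psi(\tau)-\phi_x-a_x\cdot\tau}.$$
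The $\pi_x$ are positive and sum to one. The function $\psi$ is concave, so every $\pi_x$ is log-concave in $\tau$.

Restrict $\phi$ to the hyperplane $\sum_x\nu_x\phi_x=0$. There $\mathrm E\psi(\tau)$ is strictly concave in $\phi$, because its Hessian is degenerate only along constant vectors. It is jointly continuous in $(a,\phi)$. It is also at most $\min_x\phi_x$ plus a constant, uniformly on $\mathcal A$, and $\min_x\phi_x\to-\infty$ as $\phi\to\infty$ in the hyperplane. Hence it has a unique maximiser $\phi(a)$, which depends continuously on $a$.

At the maximiser, the gradient $(\mathrm E\pi_x(\tau))_x$ is proportional to $(\nu_x)_x$, so
$$\mathrm E\pi_x(\tau)=\nu_x,\qquad x\in\mathcal X. \tag{5}$$
From now on $\phi=\phi(a)$. By (5), the rule $\mathrm P(X=x\mid\tau)=\pi_x(\tau)$ defines a coupling of $X$ and $\tau$ for each $a\in\mathcal A$.

Let $\tau^{v,s}$ denote $\tau$ with coordinate $v$ replaced by $s$. Given $X=x$, the variable $\tau_v$ has a continuous density on $[0,\infty)$ whose value at zero is
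$$f_{x,v}(a)=\nu_x^{-1}q_v\,\mathrm E\pi_x(\tau^{v,0}).$$
This is continuous in $a$. We seek $a$ with $f_{x,v}(a)\ge c$ whenever $v\in x$.

*Step 2: the inequality holds on average.* The derivative $g_v=\partial\psi/\partial\tau_v=\sum_x\pi_xa_{x,v}$ is non-negative. By concavity it is non-increasing in $\tau_v$. Therefore
$$h(s)=\sum_{v\in V}q_v\mathrm e^{-q_vs}\,\mathrm Eg_v(\tau^{v,s})$$
is non-negative and non-increasing on $[0,\infty)$. By the definitions and (5),
$$h(0)=\sum_{x,v}\nu_xa_{x,v}f_{x,v}(a),\qquad \int_0^\infty h(s)\,\mathrm ds=A,\qquad \int_0^\infty sh(s)\,\mathrm ds=\mathrm E\sum_x\pi_x(\tau)\,a_x\cdot\tau .$$
Furthermore,
$$\sum_x\pi_x(\phi_x+a_x\cdot\tau)=\psi-\sum_x\pi_x\log\pi_x\le\min_x(\phi_x+a_x\cdot\tau)+L.$$
Taking expectations and using (5) and Proposition 3 gives $\int_0^\infty sh(s)\,\mathrm ds\le384A+L$.

On the other hand, $\int_s^\infty h\ge(A-sh(0))_+$. Integrating over $s$ gives $\int_0^\infty sh(s)\,\mathrm ds\ge A^2/(2h(0))$. Since $L<A$, we conclude that
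$$\sum_{x,v}\nu_xa_{x,v}f_{x,v}(a)\ge\frac{A^2}{2(384A+L)}>cA\qquad\text{for every }a\in\mathcal A. \tag{6}$$

*Step 3: a fixed point.* For $v\in x$ let $\delta_{x,v}(a)=(c-f_{x,v}(a))_+$, and put $\delta_{x,v}=0$ otherwise. Let $\bar\delta(a)=\sum_{x,v}\nu_x\delta_{x,v}(a)$. The map
$$a\mapsto\frac{A}{A+\bar\delta(a)}\bigl(a+\delta(a)\bigr)$$
is continuous from $\mathcal A$ to itself. By Brouwer's theorem it has a fixed point $a$, and there $\delta(a)=(\bar\delta(a)/A)\,a$.

If $\bar\delta(a)>0$, then $f_{x,v}(a)<c$ wherever $a_{x,v}>0$, which contradicts (6). Thus $\delta(a)=0$, that is,
$$f_{x,v}(a)\ge c\qquad\text{for all }v\in x\in\mathcal X. \tag{7}$$

*Step 4: log-concavity.* Use the coupling belonging to this $a$. Fix $x$ and $t$, and put
$$H(s)=\mathrm P(\tau_v\ge st_v\text{ for all }v\in x\mid X=x),\qquad s\ge0.$$
Given $X=x$, the vector $\tau$ has the log-concave density $\nu_x^{-1}\pi_x(\tau)\prod_vq_v\mathrm e^{-q_v\tau_v}$ on $[0,\infty)^V$. The constraints $\tau_v\ge st_v$ define a convex set of pairs $(s,\tau)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log H$ is concave.

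The conditional probability that two or more constraints fail is $O(s^2)$ as $s\downarrow0$. Hence
$$H(s)=1-s\sum_{v\in x}t_vf_{x,v}(a)+o(s).$$
A concave function lies below its tangent at zero, so $\log H(1)\le-\sum_{v\in x}t_vf_{x,v}(a)$. Now (7) gives (4). ∎

Tangent bounds like the one in Step 4 were used for unconditional log-concave measures by Bobkov and Nazarov (2003).

### 3.3. Independent deadlines

The tail bound (4) concerns only orthants, whereas Theorem 2 requires a comparison on all increasing events. To obtain it, we move the births randomly in time. This preserves the Poisson property and introduces the independent coin tosses needed in Proposition 2.

*Proof of Theorem 2.* Let $(X,\tau')$ be coupled as in Proposition 4, and put $\Delta=c^{-1}\log8$. For each $v$, continue $\tau'_v$ with further independent exponential spacings of rate $q_v$. This gives independent Poisson processes on $[0,\infty)$ with rates $q_v$.

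Move each point of these processes using fresh independent randomness, as follows. A point in $[k\Delta,(k+1)\Delta)$ is given level $k$ with probability $2^k/(1+2^k)$, and level $0$ otherwise. Its new position is its level plus a uniform variable on $[0,1]$.

By the displacement theorem, the moved points again form independent Poisson processes. The one belonging to $v$ has intensity at most $\Delta q_v$ on $[1,\infty)$. On $[0,1)$ its intensity is
$$\Delta q_v\Bigl(1+\sum_{k\ge1}\frac1{1+2^k}\Bigr)\le2\Delta q_v.$$
Add independent Poisson points to make the intensity $2\Delta q_v$ everywhere, and let $\tau_v$ be $2\Delta$ times the first point. Then $\tau$ has the required distribution. If $\ell_v$ is the level given to $\tau'_v$ and $\ell_v+U_v$ is its new position, then
$$\tau_v\le2\Delta(\ell_v+U_v). \tag{8}$$

Now condition on $X=x$. For $v\in x$ and $k\ge1$ let
$$o_{v,k}=2^k\,\mathbf 1[k\Delta\le\tau'_v<(k+1)\Delta].$$
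Given $\tau'$, the set $\{(v,\ell_v):v\in x,\ \ell_v\ge1\}$ contains each pair $(v,k)$ independently with probability $o_{v,k}/(1+o_{v,k})$.

Let $I$ be a finite set of pairs. If two of them have the same $v$, then $\prod_Io_{v,k}=0$. Otherwise (4) gives
$$\mathrm E\Bigl[\prod_{(v,k)\in I}o_{v,k}\Bigm|X=x\Bigr]\le\prod_{(v,k)\in I}2^k8^{-k}=\prod_{(v,k)\in I}4^{-k}.$$
Apply Proposition 2 on $x\times\{1,\ldots,m\}$ with $\gamma_{v,k}=4^{-k}$, and let $m\to\infty$. Since $\sum_{j\ge k}4^{-j}\le3^{-k}$ for $k\ge1$, we obtain, conditionally on $X=x$,
$$(\ell_v)_{v\in x}\preceq(G_v)_{v\in x},$$
where the $G_v$ are independent and $\mathrm P(G_v\ge k)=3^{-k}$ for $k=0,1,\ldots$.

The $U_v$ are independent of $X$ and of the levels, and we take them independent of the $G_v$. For integer $k\ge0$ and $0\le y<1$,
$$\mathrm P(G_v+U_v>k+y)=3^{-k}(1-2y/3)\le\mathrm e^{-2(k+y)/3}.$$
Hence, given $X=x$, the vector $(\ell_v+U_v)_{v\in x}$ is dominated by $3/2$ times a vector of independent standard exponential variables.

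Extend the probability space to realise this domination with variables $\xi_v$, $v\in x$, and draw the remaining $\xi_v$ independently. The conditional law of $\xi$ is the same for every $x$, so $\xi$ is independent of $X$. By (8), $\tau_v\le3\Delta\xi_v$ for $v\in X$, and $3\Delta=2400\log8<C$. ∎

*Proof of Theorem 1.* Apply Theorem 2 to $[X]_n$. Given the resulting variables, sample $X$ from its conditional law given $[X]_n$. Sample $\Pi$ from its conditional law given that the first birth above each cell $v$ occurs at time $\tau_v$.

A point of $X$ that is alone in a cell $v$ receives the mark $\xi_v$, and all other points receive fresh marks. Since $(\xi_v)$ is independent of $X$, the marked process has the correct law. Proposition 1, with $\hat X=\{(u,C\xi_u):u\in X\}$, now gives (3).

In the stationary case, translate a coupling satisfying (3) by an independent uniform vector in $[-n,n]^d$. The marginals do not change, and every weak limit point as $n\to\infty$ is jointly stationary. It satisfies (3) by Proposition 1. ∎

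**Remark 1.** In Theorem 2 let $W=\{v:\tau_v\le C\log(1/\varepsilon)\}$. This set contains each $v$ independently with probability at most $Cq_v\log(1/\varepsilon)$. Moreover, $X\setminus W$ lies in a binomial random set of density $\varepsilon$ that is independent of $X$.

- A fixed $\varepsilon$ gives Talagrand's thinning conjecture.
- If $n(X)\le\ell$, the choice $\varepsilon=1/(2\ell)$ gives $\mathrm P(X\subseteq W)\ge1/2$. This is the theorem of Frankston et al. (2021).
- Applying a linear weight to $X\setminus W$ gives the theorem of Pham (2024) for families that carry a spread law.

Any number of constraints can now be handled together. For example, suppose each $x$ has $N$ designated subsets of size at least $k$. By Chernoff's bound, with probability at least $1-N\mathrm e^{-\varepsilon k/3}$, the set $W$ misses at most a fraction $2\varepsilon$ of every designated subset of $X$.

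## 4. The intensity needed for superposition

### 4.1. Thinning followed by superposition

**Theorem 3.** *Let $X$ be a point process on $\mathbb R^d$ and let $0<\varepsilon<1$.*

*(a) If $X$ is $q$-bounded, then*
$$X_\varepsilon\preceq\mathrm{Poisson}\Bigl(q\,\min\Bigl\{C\log\frac1\varepsilon,\ \frac{1-\varepsilon}{\varepsilon}\Bigr\}\Bigr).$$

*(b) If $X_\varepsilon\preceq\mathrm{Poisson}(b)$, then $X$ is $b/(1-\varepsilon)$-bounded.*

*Proof.* In Theorem 1, the points with $\xi_u\le\log(1/\varepsilon)$ form a copy of $X_\varepsilon$. By (3), they are among the locations born in $\Pi$ by time $C\log(1/\varepsilon)$. These locations form a Poisson process with intensity $Cq\log(1/\varepsilon)$.

The other bound in (a) is the continuum form of the known thinning theorem. Put $\theta=(1-\varepsilon)/\varepsilon$ and $N_v=n(X\cap v)$. Given $X$, the cells are met by $X_\varepsilon$ independently, with odds
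$$o_v=\varepsilon^{-N_v}-1=\sum_{k\ge1}\binom{N_v}{k}\theta^k.$$
By (1), $\mathrm E\prod_{v\in I}o_v\le\prod_{v\in I}(\mathrm e^{\theta q_v}-1)$. The factors on the right are the corresponding odds for Poisson$(\theta q)$, so Propositions 2 and 1 apply.

For (b), the $n$th factorial moment measure of $X_\varepsilon$ is $(1-\varepsilon)^n$ times that of $X$, and it is at most that of Poisson$(b)$. ∎

**Remark 2.** Example 1 in Appendix A has $q=1$ and requires intensity at least $\log(1/\varepsilon)$ for every $\varepsilon$. So thinning cannot be omitted in general, the logarithm is necessary, and Theorem 1 fails for $C<1$. We do not know whether it holds with $C=1$.

### 4.2. Superposition without thinning

For a locally stable process, thinning can be compensated by adding independent Poisson points. The birth-death coupling of Møller and Berthelsen (2012) suggests why. Start both the target process and the dominating process at $X$, and stop them when each initial point has died with probability $\varepsilon$. The target process still has the law of $X$. The dominating process consists of $X_\varepsilon$ and an independent Poisson$(\varepsilon\beta)$ process. We prove this comparison directly, so that infinite processes are included.

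**Theorem 4.** *Let $X$ be $q$-bounded and locally stable with bound $\beta=Kq$, where $K\ge1$ is constant. Then*
$$X\preceq\mathrm{Poisson}\bigl(q\,\min\{1+C\log K,\ 2\sqrt K-1\}\bigr).$$

*Proof.* Let $0<\varepsilon\le1$ and $X'=X_\varepsilon\cup Z$, where $Z$ is an independent Poisson$(\varepsilon\beta)$ process. We claim that
$$X\preceq X'. \tag{9}$$

Fix a cell $v$, and put $\beta_v=\int_v\beta$ and $N=n(X\cap v)$. Let $g\ge0$ be a bounded function of $X\setminus v$. By (2),
$$k\,\mathrm E[g;N=k]\le\beta_v\,\mathrm E[g;N=k-1],\qquad k\ge1.$$
Hence $\mathrm E[g;N=k]\le\mathrm E[g;N=0]\,\beta_v^k/k!$, and so
$$\mathrm E[g;X'\cap v=\emptyset]=\mathrm e^{-\varepsilon\beta_v}\sum_{k\ge0}\varepsilon^k\,\mathrm E[g;N=k]\le\mathrm E[g;X\cap v=\emptyset]. \tag{10}$$
By independence, (10) remains true if $g$ also depends on $Z$ and on the deletions outside $v$.

Let $F$ be an increasing function on subsets of $V_n$. Replace $X$ by $X'$ in one cell at a time. At the step for $v$, the expectation of $F$ changes by
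$$\mathrm E[g;X\cap v=\emptyset]-\mathrm E[g;X'\cap v=\emptyset],$$
where $g\ge0$ is the increment of $F$ in coordinate $v$ at the current state of the other cells. By (10) the change is non-negative. Thus $[X]_n\preceq[X']_n$, and Proposition 1 gives (9).

By (9), $X_\varepsilon\preceq\mathrm{Poisson}(b)$ implies $X\preceq\mathrm{Poisson}(b+\varepsilon Kq)$. For $K=1$ take $\varepsilon=1$ and $b=0$. For $K>1$, use the first bound of Theorem 3(a) with $\varepsilon=1/K$, and the second with $\varepsilon=1/\sqrt K$. ∎

**Remark 3.** The case $K=1$ is the classical domination by Poisson$(\beta)$; see Georgii and Küneth (1997). For every $K>1$ the factor in Theorem 4 is smaller than $K$.

Suppose $\beta$ is constant and $X$ is not almost surely empty. Let $q_*$ be the least constant for which (1) holds. Let $b_*$ be the infimum of the constant intensities attainable by any random superposition. Then
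$$q_*\le b_*\le q_*\bigl(1+C\log(\beta/q_*)\bigr).$$
So Ruelle's constant determines the least possible intensity up to a logarithmic factor. Example 2 shows that this factor cannot be removed.

## 5. Model checking

We now consider finite processes. The restriction of a $q$-bounded process to a bounded window is again $q$-bounded, so the next result also applies to a process observed in such a window. Its hypothesis is supplied by Theorem 3 when $\varepsilon>0$, and by Theorem 4 when $\varepsilon=0$.

**Theorem 5.** *Let $0\le\varepsilon<1$, and suppose that $X_\varepsilon\preceq\mathrm{Poisson}(b)$ with $\int b<\infty$. There is a random superposition $x\mapsto x\cup Y(x)$ such that, for every finite point process $X^*$, the union $X^*_\varepsilon\cup Y(X^*_\varepsilon)$ follows Poisson$(b)$ if and only if $X^*$ has the same distribution as $X$.*

*Proof.* Let $P$ be the law of $X_\varepsilon$, and let $Q$ be Poisson$(b)$. For a measurable set $\mathcal N$ of patterns, the expected number of subsets of the Poisson process that belong to $\mathcal N$ is $\mathrm e^{\int b}Q(\mathcal N)$. Hence $P$ has a density $f$ with respect to $Q$.

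Let $M=\min(1,f)\,Q$. The measures $P-M$ and $Q-M$ have equal mass, and their integrals of increasing functions are ordered. So they have an ordered coupling. Adding $M$ on the diagonal gives an ordered coupling of $P$ and $Q$.

Let $Y(x)$ be the set of added points in this coupling, given that the first component is $x$. For $P$-almost every $x$,
$$p(x):=\mathrm P(Y(x)=\emptyset)\ge\min(1,1/f(x))>0.$$
Put $Y(x)=\emptyset$ on the exceptional set, so that $p>0$ everywhere. The "if" part holds by construction.

For the converse we use induction on the number of points, as in Theorem 2 of Møller and Berthelsen (2012). Suppose the output for $X^*$ has law $Q$, and let $P^*$ be the law of $X^*_\varepsilon$. Assume that $P^*=P$ on patterns with fewer than $n$ points. An output with $n$ points comes either from a smaller input, or from an input to which nothing was added. Comparing the two output laws gives $p(x)P^*(\mathrm dx)=p(x)P(\mathrm dx)$ on patterns with $n$ points. Therefore $P^*=P$.

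Finally, for a Borel set $S$, the generating function of $n(X_\varepsilon\cap S)$ at $z$ equals that of $n(X\cap S)$ at $\varepsilon+(1-\varepsilon)z$. Thus $P$ determines the void probabilities of $X$, and these determine its law. The same holds for $X^*$. ∎

**Remark 4.** The algorithm of Møller and Berthelsen is fast, while our couplings come from the theorems of Brouwer and Strassen. We have not shown that they can be sampled efficiently. Nor do we make a claim about the power of any particular test applied to the output.

## Appendix A

*Proof of Proposition 1.* View $\hat X$ as a counting measure on $\mathbb R^d\times[0,\infty]$ and $\Pi$ as one on $\mathbb R^d\times[0,\infty)$, with the vague topologies. The couplings have fixed marginals, so they are tight. Along a weakly convergent subsequence we may assume that $(\hat X_n,\Pi_n)\to(\hat X,\Pi)$ almost surely.

Let $(u,s)\in\hat X$. Choose a closed ball $S$ centred at $u$ above which $\hat X$ has no other point. For large $n$, $\hat X_n$ has exactly one point $(u_n,s_n)$ above $S$, and this point converges to $(u,s)$. Eventually $u_n$ lies in a cell of $V_n$ contained in $S$. Then $\Pi_n$ has a point $(u'_n,t_n)$ with $t_n\le s_n$, and $u'_n\to u$.

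So every compact neighbourhood of $\{u\}\times[0,s]$ eventually has $\Pi_n$-mass at least one, and hence has $\Pi$-mass at least one. Shrinking the neighbourhood proves the claim. ∎

*Proof of Proposition 2.* Let $\mathcal D$ be a family of subsets of $E$ that is closed under taking subsets, and let $\mu=\mathrm P(B\in\mathcal D)$. It suffices to show that $\mathrm P(R\in\mathcal D)\ge\mu$.

Put $p_e=\gamma_e/(1+\gamma_e)$ and $\alpha_e=o_e/(1+o_e)$. Extend the indicator of $\mathcal D$ from $\{0,1\}^E$ to the multi-affine polynomial
$$F(z)=\sum_{I\subseteq E}F_I\prod_{e\in I}\frac{z_e-p_e}{\sqrt{p_e(1-p_e)}}.$$
By orthonormality, $F_\emptyset=\sum_IF_I^2=\mu$.

Let $\zeta_e=1$ if $e\in R$, and $\zeta_e=(p_e-\alpha_e)/(1-\alpha_e)$ otherwise. Given $(o_e)$, these variables are independent with mean $p_e$ and variance $(1-p_e)^2o_e$. Hence
$$\mathrm EF(\zeta)=\mu,\qquad \mathrm EF(\zeta)^2=\sum_IF_I^2\,\mathrm E\prod_{e\in I}\frac{o_e}{\gamma_e}\le\mu.$$
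If $R\notin\mathcal D$, then $F$ vanishes at all zero-one vectors that equal one on $R$. Since $F$ is multi-affine, $F(\zeta)=0$. The Cauchy–Schwarz inequality now gives $\mu^2\le\mu\,\mathrm P(R\in\mathcal D)$. ∎

*Proof of Proposition 3.* We first prove that for every $\mathcal F\subseteq\mathcal X$ and every integer $k\ge1$,
$$\mathrm P\bigl(a_x\cdot\tau>96k|a_x|\text{ for all }x\in\mathcal F\bigr)\le\bigl(1+\mathrm P(X\in\mathcal F)\bigr)^{-k}. \tag{11}$$
The coordinatewise minimum of $k$ independent copies of $\tau$ is distributed as $\tau/k$, so it is enough to treat $k=1$.

The argument is a variant of the towers of minimum fragments of Pham (2024), including his device of postponing an element to the next round. See also Bednorz, Martynek and Meller (2022).

*Rounds.* Choose $r\ge1$ with $2^r>n(V)$, and put $\kappa_i=16(3/2)^i$. Then
$$\sum_{i\ge1}\kappa_i^{-1}=\tfrac18,\qquad\sum_{i\ge1}\kappa_i2^{1-i}=96.$$
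Realise the $\tau_v$ as the first points of independent Poisson processes with rates $q_v$. Starting from time zero, mark off consecutive intervals of lengths $\kappa_1,\ldots,\kappa_r$. Let $W_i$ be the set of $v$ having a point in the $i$th interval, and let $W=(W_1,\ldots,W_r)$. The events $\{v\in W_i\}$ are independent, with odds $\mathrm e^{\kappa_iq_v}-1\ge\kappa_iq_v$.

List the elements of each $x\in\mathcal F$ in order of non-increasing weight $a_{x,v}$. For a sequence $z=(z_1,\ldots,z_r)$ of subsets of $V$, let $N_x(z;i,j)$ count those among the first $j$ elements of $x$ that lie outside $z_1\cup\cdots\cup z_i$. In particular $N_x(z;0,j)=j$.

For $t\in\{0,1,\ldots\}^r$ write $\bar t_i=t_1+\cdots+t_i$. Call $(z,t)$ *admissible*, with *witness* $x\in\mathcal F$, if
$$N_x(z;i,j)\le(j2^{-i}-\bar t_i)_+,\qquad 1\le i\le r,\quad 1\le j\le n(x). \tag{12}$$
Call $z$ *good* if $(z,0)$ is admissible. If $(z,t)$ is admissible for some $t$, then $z$ is good.

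Suppose $W$ is good, with witness $x$. Taking $i=r$ in (12) shows that $x\subseteq W_1\cup\cdots\cup W_r$. The sum of $\tau_v$ over the first $j$ elements of $x$ is therefore at most
$$\sum_{i=1}^r\kappa_iN_x(W;i-1,j)\le96j.$$
Summation by parts gives $a_x\cdot\tau\le96|a_x|$. Thus (11) will follow from
$$\mathrm P(X\in\mathcal F)\,\mathrm P(W\text{ is not good})\le\mathrm P(W\text{ is good}). \tag{13}$$

*Minimal towers.* Fix a value $w$ of $W$ and a set $y\in\mathcal F$. A *tower* is a sequence $T$ of disjoint sets $T_i\subseteq y\setminus w_i$ such that $(z,t)$ is admissible, where $z_i=w_i\cup T_i$ and $t_i=n(T_i)$. One example is $T_1=y\setminus w_1$ with all other $T_i$ empty, for which $y$ is a witness. Choose a tower $T(w,y)$ minimising $\sum_i\bar t_i$.

Let $x$ be any witness for the resulting pair $(z,t)$. Let $J_i$ consist of the elements of $x$ that have position at most $2^i\bar t_i$ and lie outside $z_1\cup\cdots\cup z_{i-1}$. Then $n(J_i)\le2\bar t_i$. This is immediate for $i=1$, and follows from (12) at round $i-1$ otherwise. We claim that
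$$T_i\subseteq J_i,\qquad 1\le i\le r. \tag{14}$$

Suppose instead that $v\in T_i\setminus J_i$. Remove $v$ from $T_i$. If $i<r$ and $v\notin w_{i+1}$, add it to $T_{i+1}$. For $h\ne i$, the union $z_1\cup\cdots\cup z_h$ is unchanged and $\bar t_h$ does not increase. So (12) still holds in those rounds.

In round $i$, the number $\bar t_i$ falls by one. The count $N_x(z;i,j)$ rises by at most one, and does so only if $v$ is among the first $j$ elements of $x$ and lies outside $z_1\cup\cdots\cup z_{i-1}$. In that case $v\notin J_i$ forces $j>2^i\bar t_i$, so the right side of (12) also rises by one.

We have therefore obtained a tower with a smaller value of $\sum_i\bar t_i$. This contradiction proves (14).

*Counting.* Let $\mathcal T(w)=\{T(w,y):y\in\mathcal F\}$. Every $y\in\mathcal F$ contains the disjoint union of some tower in $\mathcal T(w)$. Since $X$ is spread,
$$\mathrm P(X\in\mathcal F)\le\sum_{T\in\mathcal T(w)}\prod_i\prod_{v\in T_i}q_v .$$
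The lower bound on the odds gives
$$\mathrm P(W=w)\prod_i\prod_{v\in T_i}q_v\le\mathrm P(W=z)\prod_i\kappa_i^{-t_i}.$$
Here $z$ is good. If $w$ is not good, then $m=\bar t_r\ge1$.

Given $z$ and $t$, fix one witness. By (14), there are at most $\prod_i(2m)^{t_i}/t_i!$ possibilities for $T$, and $z$ and $T$ determine $w$. Sum over all $w$ that are not good and use the multinomial theorem. This bounds the left side of (13) by
$$\mathrm P(W\text{ is good})\sum_{m\ge1}\frac1{m!}\Bigl(2m\sum_i\kappa_i^{-1}\Bigr)^m .$$
Since $m^m/m!\le\mathrm e^{m-1}$, the series is at most $\sum_{m\ge1}\mathrm e^{m-1}4^{-m}=1/(4-\mathrm e)<1$. This proves (13), and hence (11).

*From (11) to the expectation.* Let $\Phi=\min_x(\phi_x+a_x\cdot\tau)$. Fix $s\in\mathbb R$, and write $\mathrm P(\Phi>s)=\mathrm e^{-\eta}$ with $\eta\in[0,\infty]$. Put
$$\mathcal F_k=\{x:\phi_x+96k|a_x|\le s\},\qquad p_k=\mathrm P(X\in\mathcal F_k).$$
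By (11), $\mathrm e^{-\eta}\le(1+p_k)^{-k}$. Since $\log(1+p)\ge p\log2$ on $[0,1]$, it follows that
$$p_k\le\min\{1,\eta/(k\log2)\}.$$

Let $\Gamma$ be independent of $X$ with density $y\mathrm e^{-y}$ on $(0,\infty)$, and put $\Lambda=\lceil\Gamma/\log2\rceil$. Then
$$\mathrm P(\phi_X+96\Lambda|a_X|\le s)=\mathrm Ep_\Lambda\le\mathrm E\min\{1,\eta/\Gamma\}=1-\mathrm e^{-\eta}=\mathrm P(\Phi\le s).$$
As $s$ was arbitrary, $\Phi\preceq\phi_X+96\Lambda|a_X|$. Finally $\mathrm E\Lambda\le1+2/\log2<4$, which gives the constant $384$. ∎

**Example 1.** Let $X$ have exactly one uniform point in each unit cube of the integer grid, independently for different cubes. Then $X$ is $q$-bounded with $q=1$. The process $X_\varepsilon$ leaves a given cube empty with probability $\varepsilon$. If $X_\varepsilon\preceq\mathrm{Poisson}(b)$ with $b$ constant, then $\mathrm e^{-b}\le\varepsilon$, so $b\ge\log(1/\varepsilon)$. The process $X$ itself is not contained in any Poisson process.

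**Example 2.** Let $K>1$, and thin the process of Example 1 with deletion probability $1/K$. Within each cube, the result is the one-point model in Example 1 of Møller and Berthelsen (2012). It is $q$-bounded with $q=1-1/K$. Its Papangelou intensity is $K-1=Kq$ in an empty cube and zero in an occupied one.

Suppose it is contained in Poisson$(b)$ with $b$ constant. Comparing intensities gives $b\ge q$, and comparing void probabilities gives $b\ge\log K$. Hence $b\ge q(1+\log K)/2$, and Theorem 4 is optimal up to a constant factor for every $K$.

## References

Bednorz, W., Martynek, R. and Meller, R. (2022). The suprema of selector processes with the application to positive infinitely divisible processes. arXiv:2212.14636.

Bobkov, S. G. and Nazarov, F. L. (2003). On convex bodies and log-concave probability measures with unconditional basis. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **1807** 53–69. Springer, Berlin.

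Clements, R. A., Schoenberg, F. P. and Veen, A. (2012). Evaluation of space-time point process models using super-thinning. *Environmetrics* **23** 606–616.

Fang, X. and Wang, T. (2026). A note on a result of Chen Li: the thinning problem via the kernel method. arXiv:2609.18458.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* **194** 475–495.

Georgii, H.-O. and Küneth, T. (1997). Stochastic comparison of point random fields. *Journal of Applied Probability* **34** 868–881.

Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Annals of Probability* **5** 899–912.

Li, C. (2026). On $p$-spread measures. arXiv:2609.08967.

Møller, J. and Berthelsen, K. K. (2012). Transforming spatial point processes into Poisson processes using random superposition. *Advances in Applied Probability* **44** 42–62.

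Møller, J. and Schoenberg, F. P. (2010). Thinning spatial point processes into Poisson processes. *Advances in Applied Probability* **42** 347–358.

Papangelou, F. (1972). Integrability of expected increments of point processes and a related random change of scale. *Transactions of the American Mathematical Society* **165** 483–506.

Park, J. and Pham, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Annals of Mathematics* **199** 1293–1321.

Park, J. and Talagrand, M. (2026). AI's solution of Conjecture 9.1. arXiv:2609.33644.

Pham, H. T. (2024). A sharp version of Talagrand's selector process conjecture, with applications to rounding fractional covers and Bernoulli Sudakov minoration. arXiv:2412.03540.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* **34** 335–343.

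Preston, C. J. (1977). Spatial birth-and-death processes. *Bulletin of the International Statistical Institute* **46** 371–391.

Ruelle, D. (1970). Superstable interactions in classical statistical mechanics. *Communications in Mathematical Physics* **18** 127–159.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* **36** 423–439.

Talagrand, M. (2010). Are many small sets explicitly small? In *Proceedings of the 42nd ACM Symposium on Theory of Computing* 13–36. ACM, New York.
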